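# A Complexity Dichotomy for the Inverse Ordered 1-Median Problem on Networks with Variable Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of changing the edge lengths of a network, within given bounds and at minimum linear cost, so that a prescribed vertex becomes an ordered 1-median. We determine how its complexity depends on the nonnegative multipliers $\lambda=(\lambda_1,\ldots,\lambda_k,0,\ldots,0)$, where $\lambda_k>0$. For fixed $\lambda_1,\ldots,\lambda_k$ and unit vertex weights, the problem is polynomially solvable if $\lambda_2\ge\cdots\ge\lambda_k$, if $k=3$ and $\lambda_1=0$, or if $k=3$, $\lambda_2=0$ and $\lambda_1\ge\lambda_3$. For every other vector it is strongly NP-hard. Unless FPT = W[1], a recursively enumerable family of vectors, padded with zeros, is tractable exactly when $k$ is bounded on it and all its members are of these three types. For nonincreasing multipliers the same criterion holds on trees. With arbitrary positive vertex weights, the problem is polynomially solvable for $k\le2$ and NP-hard for every fixed vector with $k\ge3$.

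## 1. Introduction

The ordered median function sorts the distances from a facility to its customers and adds them up with prescribed multipliers. The median, center, cent-dian and centrum objectives all arise from particular multipliers; see Nickel and Puerto [14]. In an inverse location problem the facility is already in place, and the data must be changed as cheaply as possible to make its position optimal. So far, the complexity of this task has been studied for one objective, or one class of objectives, at a time.

Inverse median problems were introduced by Burkard et al. [3]. For variable edge lengths, Bonab et al. [2] proved that the inverse $p$-median problem is NP-hard on general networks. Cai et al. [4] showed the NP-hardness of the inverse 1-center problem on directed networks, whereas Alizadeh and Burkard [1] gave efficient algorithms on unweighted trees. Gassner [8] considered nondecreasing multipliers. She proved that the problem is NP-hard on unweighted trees when such multipliers are part of the input, and she solved the unweighted centrum case on trees. Further results for these multipliers appear in [11, 12, 13]. Grüne et al. [9] recently obtained general hardness theorems for partial inverse problems. Their theorems concern NP-hard forward problems, while the forward problem considered here is easy.

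The work closest to ours is that of Pham and Nguyen [15] on the anti-$k$-centrum multipliers $(1,\ldots,1,0,\ldots,0)$. With $k$ part of the input, they showed that the inverse problem is NP-hard on unweighted trees and reduces to linear programming on unweighted cycles. They pointed out that other classes of multipliers had not been examined, and they asked for further polynomially solvable cases with nonincreasing multipliers on trees or cycles.

In this paper we classify all nonnegative multipliers on general networks. Let $k$ be the index of the last positive multiplier. For a fixed vector and unit vertex weights, the problem is polynomially solvable in the three cases listed in the abstract and strongly NP-hard in all others. The borderline is delicate. The vectors $(0,0,1)$ and $(0,1,2)$ are handled by linear programming and $(1,0,1)$ by weighted matching, while $(0,0,0,1)$, $(1,1,2)$ and $(1,0,2)$ are hard. Unless FPT = W[1], no recursively enumerable family of zero-padded vectors with unbounded $k$ is tractable. For nonincreasing multipliers this is already true on trees, which answers the question of [15] for such families on trees. We also treat multipliers that depend on the number $M$ of vertices. If they are computable in polynomial time and $k\ge M^{\varepsilon}$ for a fixed $\varepsilon>0$, the problem is NP-hard regardless of their values. This one statement covers the center, median, cent-dian and centrum objectives on undirected unweighted networks.

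The paper is organized as follows. Section 2 formulates the problem and introduces a balancing operation on the multipliers, which explains the borderline. Section 3 contains the hardness results and Section 4 the algorithms. Section 5 combines them into the classification and extends it to positive vertex weights.

## 2. Preliminaries and problem formulation

Let $G=(V,E)$ be a simple connected undirected graph with $M$ vertices and nonnegative edge lengths $\ell_e$. All vertex weights equal 1, except in Subsection 5.2. We write $A(G)$ for the set of all points on the edges of $G$, and $d$ for the shortest path distance. For $\rho\in A(G)$, let $d_1(\rho)\le\cdots\le d_M(\rho)$ be the distances from $\rho$ to the vertices. Clearly
$$|d_i(\rho)-d_i(\rho')|\le d(\rho,\rho').\tag{2.1}$$

Let $\lambda$ be a nonzero vector of nonnegative rational multipliers. Its *depth* $k$ is the largest index with $\lambda_k>0$, and we put $\sigma=\sum_i\lambda_i$. After padding with zeros, $\lambda$ can be used on every network with at least $k$ vertices. An *ordered 1-median* is a point that minimizes
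$$f_\lambda(\rho)=\sum_{i=1}^k\lambda_i d_i(\rho)$$
over $A(G)$.

In the *inverse ordered 1-median problem*, as formulated in [15], we are given a vertex $v^*$, nonnegative cost coefficients $c_e^+,c_e^-$, and bounds $\bar p_e,\bar q_e$ with $\bar q_e\le\ell_e$. All data are rational. A *modification* replaces each $\ell_e$ by $\ell_e+p_e-q_e$, where $0\le p_e\le\bar p_e$ and $0\le q_e\le\bar q_e$, at cost $\sum_e(c_e^+p_e+c_e^-q_e)$. It is *feasible* if it makes $v^*$ an ordered 1-median. We seek a feasible modification of minimum cost. An edge with $\bar p_e=\bar q_e=0$ is called *fixed*. Distances and objective values always refer to the modified lengths.

**Definition 2.1.** A vector $\lambda$ of depth $k$ is *tame* if one of the following conditions holds, and *wild* otherwise.

- (T1) $\lambda_2\ge\lambda_3\ge\cdots\ge\lambda_k$.
- (T2) $k=3$ and $\lambda_1=0$.
- (T3) $k=3$, $\lambda_2=0$ and $\lambda_1\ge\lambda_3$.

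**Lemma 2.2.** *If $\lambda_1\ge\sigma/2$, then $f_\lambda$ attains its minimum at a vertex.*

*Proof.* Let $v$ be a vertex nearest to $\rho$, at distance $t$. By (2.1), $f_\lambda(\rho)\ge\lambda_1t+\sum_{i\ge2}\lambda_i(d_i(v)-t)\ge f_\lambda(v)$. □

An index $r\ge2$ is *dominant* if $\lambda_r>\sigma/2$. There is at most one such index. If there is none, put $\mu=\lambda$. Otherwise let $\mu$ agree with $\lambda$ except that
$$\mu_r=\sigma/2,\qquad \mu_{r-1}=\lambda_{r-1}+\lambda_r-\sigma/2.$$
We call $\mu$ the *balanced vector* of $\lambda$. It has the same depth and sum as $\lambda$, and $\mu_i\le\sigma/2$ for all $i\ge2$.

**Lemma 2.3.**

1. *On every network, $\min f_\lambda=\min f_\mu$.*
2. *We have $\mu_2\ge\cdots\ge\mu_k$ if and only if (T1) or (T2) holds. We have $k=3$ and $\mu_2=0$ if and only if (T3) holds.*

*Proof.* (1) Let $r$ be dominant. For a point $\rho$, put $\tau=(d_r(\rho)-d_{r-1}(\rho))/2$. Then
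$$f_\lambda(\rho)-f_\mu(\rho)=\tau(2\lambda_r-\sigma)\ge0.$$
Move from $\rho$ by $\tau$ along a shortest path towards its $r$-th nearest vertex, and call the new point $\rho'$. The $r$ vertices nearest to $\rho$ all lie within $d_r(\rho)-\tau$ of $\rho'$. Thus $d_r$ decreases by at least $\tau$, while every other $d_i$ increases by at most $\tau$. Hence $f_\lambda(\rho')\le f_\lambda(\rho)+\tau(\sigma-2\lambda_r)=f_\mu(\rho)$.

(2) Suppose that no index $r\ge3$ is dominant. Then $\mu_2\ge\cdots\ge\mu_k$ is equivalent to (T1), and (T2) implies (T1). Moreover, $k=3$ and $\mu_2=0$ is equivalent to (T3).

Suppose that $r\ge3$ is dominant. Then (T1) and (T3) fail, and $\mu_{r-1}>0$. Since $\mu_r=\sigma/2$, we have $\mu_2\ge\cdots\ge\mu_k$ exactly when $\mu=(0,\sigma/2,\sigma/2)$. This is the case (T2). □

**Lemma 2.4.** *On a star with center $c$ and at least $k$ vertices, $\min f_\lambda=\min f_\mu=f_\mu(c)$. If $k\ge3$ and $\theta>0$, there is a star with $k$ vertices on which $f_\lambda(c)=f_\mu(c)=\theta$.*

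*Proof.* Move from $c$ towards a leaf $v$. On the first half of the edge, the slope of $f_\mu$ is $\sigma-2\mu_i\ge0$, where $i\ge2$ is the current rank of $v$. On the second half, $f_\mu$ is linear. Moreover, $d_i(v)\ge d_i(c)$ for all $i$. Hence $c$ minimizes $f_\mu$, and Lemma 2.3 gives the first claim.

For the second claim, give all edges the same length, except that one edge gets length 0 if the index 2 is dominant. Then $d_r(c)=d_{r-1}(c)$ for a dominant index $r$, so $f_\lambda(c)=f_\mu(c)>0$. It remains to scale the lengths. □

Edges of length zero are allowed in the model, and they cannot be avoided in general. Indeed, if the index 2 is dominant, the proof of Lemma 2.3 shows that every optimal vertex is incident with such an edge.

**Lemma 2.5.** *Let $k\ge2$, and let $G_1,G_2$ be disjoint networks with at least $k$ vertices each and $v^*\in G_1$. Let $\Delta>0$ bound their total length under every modification. Using fixed edges of length $3\Delta$, join $v^*$ to one vertex of $G_2$ and to any number of new leaves. Then $v^*$ is an ordered 1-median if and only if $f_\lambda(v^*)\le f_\lambda(\rho)$ for all $\rho\in A(G_1)\cup A(G_2)$, each value being computed within its own network. The same holds if $G_2$ is omitted.*

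*Proof.* The $k$ vertices nearest to a point of $G_j$ lie in $G_j$, so its value is unchanged. Let $\rho$ lie on a new edge. If it is at distance $t\le\Delta$ from an end $c\in G_j$, then $d_i(\rho)=d_i(c)+t$ for $i\le k$. Otherwise $d_2(\rho)\ge\Delta\ge d_k(v^*)$, and so $f_\lambda(\rho)\ge f_\lambda(v^*)$. □

## 3. Complexity results

We use the NP-completeness of Vertex Cover and unweighted Max-Cut on connected graphs, and of 3-Dimensional Matching, Set Cover and Partition; see [7].

### 3.1. Wild multipliers

In this subsection $k\ge3$, and we normalize $\sigma=1$. The *threshold problem* asks, for a network $H$ with at least $k$ vertices and a number $\theta>0$, for a cheapest modification after which $\min f_\mu\ge\theta$.

**Lemma 3.1.** *For every $M\ge|V(H)|+k$, the threshold problem on $H$ is equivalent to an instance of the inverse problem with multipliers $\lambda$ and $M$ vertices.*

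*Proof.* Apply Lemma 2.5, where $G_1$ is the star of value $\theta$ from Lemma 2.4, with fixed edges and center $v^*$, and $G_2=H$. By Lemma 2.3, a modification is feasible if and only if $\min f_\mu\ge\theta$ on $H$. □

We first analyze networks whose edge lengths are all close to 1. Call a vertex of degree at least $k-1$ a *hub*, and suppose that every other vertex of $H$ is a leaf. Write the length of an edge $e$ as $1+\varepsilon z_e$, and call $z_e$ its *level*. We choose $\varepsilon>0$ so that all admissible levels satisfy $|\varepsilon z_e|\le\eta$. Here $\eta=1/20$ if $\mu_2=1/2$, and $\eta=\min\{1/20,(1-2\mu_2)/4\}$ if $\mu_2<1/2$.

For a hub $v$, let $z_1(v)\le z_2(v)\le\cdots$ be the levels of the edges at $v$. For an edge $e$ joining two hubs, let $z_1(e)\le z_2(e)\le\cdots$ be the levels of the other edges that share an end with $e$. Put
$$\varphi(v)=\sum_{i=2}^k\mu_iz_{i-1}(v),\qquad \psi(e)=\mu_2z_e+\sum_{i=3}^k\mu_iz_{i-2}(e),\qquad\theta=1-\mu_1.$$

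**Lemma 3.2.** *If $\min f_\mu\ge\theta$, then $\varphi(v)\ge0$ for all hubs $v$. The converse holds if $\mu_2<1/2$. It also holds if $\mu_2=1/2$ and $\psi(e)\ge0$ for all edges $e$ joining two hubs.*

*Proof.* Any two edges together are longer than any single edge. Hence $f_\mu(v)=\theta+\varepsilon\varphi(v)$ for a hub $v$, which gives the first claim.

For the converse, let $\rho$ lie on $e=(u,v)$ at distance $t$ from the hub $u$, and let $S$ be the star formed by the edges at $u$. If $v$ is a leaf, every vertex of $S$ is within $t+1+\eta$ of $\rho$, and a path from $\rho$ to a vertex that uses an edge outside $S$ has length at least $t+2-2\eta$. If $t\le1/4$, the corresponding bounds are $5/4+\eta$ and $7/4-2\eta$. In both cases $f_\mu(\rho)$ can be computed in $S$, so $f_\mu(\rho)\ge f_\mu(u)\ge\theta$ by Lemma 2.4.

By symmetry, it remains to consider two hubs $u,v$ and $1/4<t\le(1+\varepsilon z_e)/2$. Then $d_1(\rho)=t$ and $d_2(\rho)=1+\varepsilon z_e-t$. Any further vertex at distance less than $t+2-2\eta$ is reached through a single edge adjacent to $e$, and different vertices use different edges. Thus $d_i(\rho)\ge t+1+\varepsilon z_{i-2}(e)$ for $3\le i\le k$. It follows that
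$$f_\mu(\rho)\ge\theta+t(1-2\mu_2)+\varepsilon\psi(e).$$
Since $|\varepsilon\psi(e)|\le\eta$, either hypothesis gives $f_\mu(\rho)\ge\theta$. □

**Theorem 3.3.** *For every fixed wild vector, the inverse ordered 1-median problem is strongly NP-hard. More generally, let a wild vector of depth $k$ be part of the input. Then an instance of size $N$ of Vertex Cover, Max-Cut or 3-Dimensional Matching (which of the three depends on the vector) can be transformed in polynomial time into an equivalent instance with any prescribed number $M\ge4kN$ of vertices.*

*Proof.* By Lemma 3.1 it suffices to construct instances of the threshold problem. By Lemma 2.3, there is an index $j$ with $2\le j<k$ and $\mu_j<\mu_{j+1}$. Put
$$a=\mu_j,\qquad b=\mu_{j+1},\qquad\gamma=\sum_{i>j+1}\mu_i,$$
and let $p\ge2$ be the least index with $\mu_p>0$. Every variable edge below starts at the lower end of its range. In Cases 1 and 2 we use $\theta=1-\mu_1$ and state costs per unit of level.

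A *switch* with range $[\alpha,\beta]$ is a hub of degree $k-1$ with two variable edges of levels $x,x'\in[\alpha,\beta]$. It has $k-j-1$ fixed pendant edges of level $\beta$, and $j-2$ fixed pendant edges of level at most $\alpha$, which we call its *low edges*. In each case we choose the levels so that
$$\varphi=a\xi-b(\beta-\max\{x,x'\}),\qquad\text{where }\xi=\min\{x,x'\}-\alpha.\tag{3.1}$$
Thus $\varphi=0$ if $\{x,x'\}=\{\alpha,\beta\}$, and $\varphi\ge0$ implies
$$(x-\alpha)+(x'-\alpha)\ge\beta-\alpha+(1-a/b)\xi.\tag{3.2}$$

**Case 1: $p<j$.** Let $(X,F)$ be an instance of Vertex Cover. Put $A=(a+2b+2\gamma)/\mu_p$ and $B=\mu_k/\mu_p$. We construct $H$ as follows.

- For $u\in X$, create a hub $h_u$. It has $p-2$ fixed pendant edges of level $-2B$ and $k-1-p$ fixed pendant edges of level 0. It also has one variable pendant edge of level $s_u\in[-2B,-B]$ and cost $1/B$.
- For $uv\in F$, create a switch with range $[1,2]$. Its variable edges lead to $h_u$ and $h_v$ and have cost $K=b/(b-a)$. Of its low edges, $p-1$ have level $-A$ and the others have level 0.

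The choice of $A$ gives (3.1). Moreover, $\varphi(h_u)=\mu_p(s_u+Bx_u)$, where $x_u$ is the least level of a switch edge at $h_u$. We claim that the optimal cost is $K|F|$ plus the minimum size of a vertex cover.

Consider a modification with $\min f_\mu\ge\theta$. Each switch *selects* the vertex at the end of its lower variable edge, with ties broken arbitrarily. The selected vertices form a vertex cover $S$. By (3.2), a switch costs at least $K+\xi$. If it selects $u$, then $\varphi(h_u)\ge0$ shows that the variable pendant edge at $h_u$ costs at least $2-x_u\ge1-\xi$. Different vertices of $S$ are selected by different switches, so the total cost is at least $K|F|+|S|$.

Conversely, let $S$ be a vertex cover. In each switch, give level 1 to an edge leading to a hub $h_u$ with $u\in S$, and level 2 to the other edge. Put $s_u=-B$ for $u\in S$ and $s_u=-2B$ otherwise. This costs $K|F|+|S|$, and $\varphi\ge0$ at all hubs. By Lemma 3.2, we are done unless $\mu_2=1/2$.

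Let $\mu_2=1/2$. Then $p=2$, $j\ge3$, $B=2\mu_k$ and $A=2a+4b+4\gamma\ge2B$. Consider an edge $e$ from a switch to $h_u$. The only negative levels adjacent to $e$ are $-A$ and $s_u$, and $s_u\ge-Bz_e$. Therefore
$$\psi(e)\ge z_e\left(\tfrac12-2\mu_4\mu_k\right)-\mu_3A.$$
Put $c=\mu_3$. As $\mu_4+\cdots+\mu_k\le\frac12-c$, we have $\mu_4\mu_k\le(\frac12-c)^2$ and $A\le2c+4(\frac12-c)=2(1-c)$. Since $z_e\ge1$, we obtain
$$\psi(e)\ge\tfrac12-2\left(\tfrac12-c\right)^2-2c(1-c)=0.$$
Lemma 3.2 now proves the claim.

**Case 2: $j\le p<k$.** Here $\mu_2<1/2$, because either $\mu_2=0$ or $j=2$. By Lemma 3.2, the threshold condition says exactly that $\varphi\ge0$ at all hubs.

Let $(X,F)$ be an instance of Max-Cut with $n=|X|\ge2$. Put $\alpha=-(b+\gamma)$, $\beta=a$ and $R=\mu_p|\alpha|/\mu_k$.

- For $u\in X$, create two hubs $u^+,u^-$. Each has $p-2$ fixed pendant edges of level $\alpha$ and $k-1-p$ fixed pendant edges of level 0.
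- For $u\in X$, create a switch with range $[\alpha,\beta]$ whose low edges have level $\alpha$. Its variable edges lead to $u^+$ and $u^-$ and have cost $K=nb/((b-a)|\alpha|)$.
- For $uv\in F$, create the two *links* $(u^+,v^-)$ and $(u^-,v^+)$. Their levels range over $[0,R]$ at cost $1/R$.

The low edges have multiplier zero and $a\alpha+(b+\gamma)\beta=0$, so (3.1) holds. Consider a hub $u^\pm$ whose switch edge has level $x$. If $x\ge0$, then $\varphi\ge0$ automatically. If $x<0$, then $\varphi=\mu_px+\mu_ky$, where $y$ is the least level of a link at this hub. In both cases, $\varphi\ge0$ holds if and only if every link at the hub has level at least
$$R\,\bigl(1-(x-\alpha)/|\alpha|\bigr).\tag{3.3}$$

Consider a modification with $\min f_\mu\ge\theta$. For each $u$, call the hub at the end of the lower switch edge *active*, with ties broken arbitrarily. By (3.2), the switch costs at least $K(\beta-\alpha)+n\xi/|\alpha|$. By (3.3), each of the fewer than $n$ links at its active hub costs at least $1-\xi/|\alpha|$. Hence the total cost is at least $nK(\beta-\alpha)+L$, where $L$ is the number of links that meet an active hub.

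For any choice of one active hub per vertex, this bound is attained. Give the switch edges level $\alpha$ at active hubs and level $\beta\ge0$ at the others, and raise the $L$ links to level $R$.

An edge $uv$ contributes 1 to $L$ if the active hubs of $u$ and $v$ have opposite signs, and 2 otherwise. So the optimal cost is $nK(\beta-\alpha)+2|F|$ minus the size of a maximum cut.

**Case 3: $p=k$.** Now $\mu=(\mu_1,0,\ldots,0,\mu_k)$ with $\mu_1\ge1/2$, and $k\ge4$ because $\lambda$ is wild. Take $\theta=4\mu_k$. By Lemma 2.2, the threshold condition says that each vertex has at most $k-1$ vertices, itself included, at distance less than 4. We adapt a scheduling reduction of Lenstra, Shmoys and Tardos [10].

Let $T\subseteq X\times Y\times Z$ be an instance of 3-Dimensional Matching with $|X|=|Y|=|Z|=q$, in which each $x\in X$ lies in $n_x\ge1$ triples. We create the following vertices, all pendant edges being fixed.

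- For each triple, a *bin* with $k-4$ pendant edges of length 3.
- For each element of $Y\cup Z$, an *item of size 1* with $k-3$ pendant edges of length 3.
- For each $x\in X$, exactly $n_x-1$ *items of size 2*. Each has one pendant edge of length 0 and $k-4$ pendant edges of length 3.

Join each item to the bins of all triples containing its element, by edges with length range $[3,4]$ and unit cost. If necessary, connect the components by fixed edges of length 4.

Call a variable edge *short* if its length is less than 4. A path of length less than 4 contains at most one edge of positive length. Counting vertices, we see that the threshold condition holds if and only if each item has at most one short edge, and the items joined to each bin by short edges have total size at most 2. Therefore the optimal cost is at least the number of variable edges minus the number of items. Equality holds if and only if all items can be assigned to adjacent bins of capacity 2.

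In such an assignment, the items of size 2 leave exactly one bin for each $x\in X$. These $q$ bins must receive all $2q$ items of size 1, so their triples form a perfect matching. Conversely, a perfect matching yields an assignment in the same way.

In all three cases $H$ has at most $3kN$ vertices, and all numbers are computable in polynomial time. For fixed $\lambda$, their numerators and denominators are polynomially bounded. □

### 3.2. Multipliers of large depth

The next reduction makes no assumption on the values of the multipliers, and it works even when $M=k$.

**Theorem 3.4.** *Consider an instance of Set Cover in which each element lies in some set, and let $g-1$ be the number of sets plus the number of elements. Let $\lambda$ be any vector of depth $k\ge81(g+1)$, and let $M\ge k$. One can construct in polynomial time an instance of the inverse problem with $M$ vertices, unit costs and integer lengths whose optimal cost is the minimum size of a cover.*

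*Proof.* Put $\tau=\sum_{i>g+1}\lambda_i$. The intervals $(m,3m]$ with $m=3^h(g+1)$ and $h=0,1,2,3$ are disjoint. Choose one of them for which
$$\delta:=\sum_{m<i\le3m}\lambda_i\le\tau/4.$$
By Lemma 2.5 we may assume $M=k$. The network has three parts.

- Two vertices $v^*$ and $u$ are joined by an edge of length 1. Each has $m-1$ pendant edges of length 0.
- A set $\Gamma$ of $g$ vertices consists of a vertex $o$, the sets and the elements. The vertex $o$ is joined to $v^*$ and $u$ by edges of length 7, and to each set $S$ by an edge of length $\ell_S=2$. Each set is joined to its elements by edges of length 1. Each element is joined to $u$ by an edge of length 9.
- Each of $k-2m-g$ *fillers* is joined to $v^*$ and $u$ by edges of length 9.

Each $\ell_S$ may be decreased by at most 1 at unit cost, and all other edges are fixed.

Both $v^*$ and $u$ have $m$ vertices at distance 0 and $m$ at distance 1. Both have $o$ at distance 7, each set $S$ at distance $7+\ell_S$, and the fillers at distance 9. An element $y$ is at distance 9 from $u$, and at distance $8+\min_{S\ni y}\ell_S\ge9$ from $v^*$. Thus $d_i(v^*)\ge d_i(u)$ for all $i$. Since $\lambda_k>0$, feasibility requires $d_k(v^*)=d_k(u)=9$. So the sets with $\ell_S=1$ form a cover, and the cost is at least its size.

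Conversely, set $\ell_S=1$ for the sets of a cover. Then $d_i(v^*)=d_i(u)=:P_i$ for all $i$. Here $P_i=0$ for $i\le m$, and $P_i\le9$ for all $i$. We show that $f_\lambda(\rho)\ge f_\lambda(v^*)$ for every point $\rho$. Let $t$ be the distance from $\rho$ to $\{v^*,u\}$.

Suppose that $\rho$ lies on $(v^*,u)$. Then $d_i(\rho)=P_i-t$ for $m<i\le2m$, and $d_i(\rho)=P_i+t$ for all other $i$. Hence $f_\lambda(\rho)-f_\lambda(v^*)\ge t(\sigma-2\delta)\ge0$. Points on the edges of length 0 have the same value as $v^*$.

For any other point, all fillers but at most one are at distance at least $t+9$. As $2m+g+1\le3m$, we get
$$d_i(\rho)\ge P_i+t\qquad\text{for }i>3m.\tag{3.4}$$

If $t\le3$, then all fillers and all vertices of $\Gamma$ are at distance at least $4\ge t+1$ from $\rho$. So $d_i(\rho)=P_i+t$ for $i\le2m$. Together with (2.1) and (3.4), this again gives $f_\lambda(\rho)-f_\lambda(v^*)\ge t(\sigma-2\delta)\ge0$.

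If $t>3$, then only the vertices of $\Gamma$ and one filler can be within distance 3 of $\rho$. So $d_i(\rho)\ge3$ for $i>g+1$. The difference $d_i(\rho)-P_i$ is therefore at least $-6$ for $m<i\le3m$. For the other $i>g+1$ it is at least 3, by (3.4), and for $i\le g+1$ it is nonnegative. Hence $f_\lambda(\rho)-f_\lambda(v^*)\ge3(\tau-\delta)-6\delta\ge0$. □

For depth that grows slowly we use parameterized complexity. In *Exact Cover* we are given nonempty sets $S_1,\ldots,S_n\subseteq\{1,\ldots,m\}$ and an integer $s$, and we ask whether $s$ of the sets partition $\{1,\ldots,m\}$. This problem is W[1]-hard with parameter $s$, since it contains the Perfect Code problem; see Downey and Fellows [5].

**Theorem 3.5.** *Let $\lambda$ satisfy (T1) and have depth $k\ge s+2$, and let $M\ge2k+sn$. An instance of Exact Cover can be transformed in polynomial time into an equivalent instance of the inverse problem with multipliers $\lambda$ on a tree with $M$ vertices.*

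*Proof.* We use the standard encoding $a_i=\sum_{h\in S_i}(s+1)^h$ and $B=\sum_{h=1}^m(s+1)^h$. No carries occur when $s$ of the numbers $a_i$ are added. So the answer is yes if and only if $a_{i_1}+\cdots+a_{i_s}=B$ for some indices, which need not be assumed distinct.

Scale $\lambda$ to be integral, and put $\omega_j=\lambda_{k-s+j}$ for $j=1,\ldots,s$. Then $\omega_1\ge\cdots\ge\omega_s\ge1$. Let $R=3\max_ia_i$ and $\Omega=R\sum_j\omega_j^2$.

Let $G_1$ be a star with center $v^*$ and $k-1-s\ge1$ fixed edges of length 0. It has a further edge $e=(j,i)$ for each $j\le s$ and $i\le n$. This edge has length $R\omega_1$ and can only be decreased, with
$$\bar q_e=R\omega_j-a_i/\omega_j,\qquad c_e^-\bar q_e=R\omega_j^2/2-a_i.$$
Let $G_2$ be the star from Lemma 2.4, with fixed edges and value $R\omega_1\sum_j\omega_j-\Omega+B>0$. Join the two stars as in Lemma 2.5, and take the budget $\Omega/2-B$.

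Under (T1), only the index 2 can be dominant, and $d_2(v^*)=0$. Thus $f_\lambda(v^*)=f_\mu(v^*)$, and $v^*$ is always optimal within $G_1$ by Lemma 2.4. Since the $\omega_j$ are nonincreasing, a modification is feasible if and only if there are distinct variable edges $e_1,\ldots,e_s$ with
$$\sum_j\omega_jq_{e_j}\ge\Omega-B.\tag{3.5}$$
If $a_{i_1}+\cdots+a_{i_s}=B$, then decreasing the edges $(j,i_j)$ as far as possible satisfies (3.5) and uses exactly the budget.

For the converse, let $e=(j,i)$ and $\omega\in\{\omega_1,\ldots,\omega_s\}$. We compute
$$\frac{R\omega^2}{2}-(\omega-c_e^-)\bar q_e=\frac R2(\omega-\omega_j)^2+\frac{a_i}{\omega_j}(\omega-\omega_j).$$
This is zero if $\omega=\omega_j$. Otherwise it is positive, because $|\omega-\omega_j|\ge1$ and $R>2a_i$. By linearity in $q_e$, we have $(\omega-c_e^-)q_e\le R\omega^2/2$, with equality only if $q_e=\bar q_e$ and $\omega=\omega_j$.

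A feasible modification within the budget therefore satisfies
$$\frac\Omega2\ge\sum_j(\omega_j-c^-_{e_j})q_{e_j}\ge(\Omega-B)-\left(\frac\Omega2-B\right)=\frac\Omega2.$$
Equality holds throughout, including in (3.5). Thus $\omega_jq_{e_j}=R\omega_j^2-a_{i_j}$, where $i_j$ is the second coordinate of $e_j$. Summing over $j$ gives $a_{i_1}+\cdots+a_{i_s}=B$. □

## 4. The inverse problem with tame multipliers

### 4.1. General solution approach

Pham and Nguyen [15] solved their problem on cycles by comparing linear functions attached to subpaths. We extend this idea to subtrees and to the midpoints of edges. For $k=1$ every vertex is optimal, so let $k\ge2$.

A *candidate tree* $T$ consists of distinct vertices $u_1,\ldots,u_k$ and, for each $i\ge2$, an edge joining $u_i$ to an earlier vertex. There are at most $M^{2k}$ candidate trees. Let $\rho$ be either $u_1$ or the midpoint of $(u_1,u_2)$, and put
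$$L_{T,\rho}=\sum_{i=1}^k\mu_id^T(\rho,u_i),$$
where $d^T$ is the distance within $T$. Each $L_{T,\rho}$ is a linear function of the edge lengths.

**Lemma 4.1.** *If (T1) or (T2) holds, then $\min f_\lambda=\min_{T,\rho}L_{T,\rho}$.*

*Proof.* By Lemma 2.3 we may replace $f_\lambda$ by $f_\mu$, and $\mu_2\ge\cdots\ge\mu_k$. Let $\rho$ lie on the half of an edge next to the vertex $u$, at distance $t$ from $u$. Then $u$ is a nearest vertex, and
$$f_\mu(\rho)=\mu_1t+\min\sum_{i=2}^k\mu_id(\rho,u_i),\tag{4.1}$$
where the minimum runs over all sequences of distinct vertices $u_2,\ldots,u_k$ different from $u$.

Every distance is concave along an edge, so $f_\mu$ is concave on each half-edge. Its minimum is therefore attained at a vertex or at a midpoint. At such a point $\rho$, formula (4.1) gives $f_\mu(\rho)\le L_{T,\rho}$ for each corresponding $T$. Equality holds when $T$ is formed by the first $k$ vertices of a shortest path tree grown from $\rho$. □

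**Theorem 4.2.** *If (T1) or (T2) holds, the inverse problem reduces to at most $M^{2k}$ linear programs, each with $O(M^{2k})$ constraints.*

*Proof.* For each candidate tree $S$ with vertices $u_1=v^*,u_2,\ldots,u_k$, minimize the cost subject to the bounds and
$$d^S(v^*,u_2)\le\cdots\le d^S(v^*,u_k),\qquad\sum_{i=2}^k\lambda_id^S(v^*,u_i)\le L_{T,\rho}\quad\text{for all }T,\rho.$$
The first constraints imply $d_i(v^*)\le d^S(v^*,u_i)$. By Lemma 4.1, every solution is then a feasible modification. Conversely, a feasible modification satisfies these constraints when $S$ is formed by the first $k$ vertices of a shortest path tree grown from $v^*$. We take the best of the resulting solutions. □

### 4.2. The remaining special case

Let (T3) hold. By Lemma 2.2, $v^*$ is optimal if and only if it minimizes $d_3$ over the vertices.

**Lemma 4.3 (Optimality criterion).** *The vertex $v^*$ is optimal if and only if the following conditions hold for some $r\ge0$.*

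1. *The edges of length less than $r$ form a matching.*
2. *There are two edges $e,e'$ of length at most $r$ that either are both incident with $v^*$, or form a path starting at $v^*$ and include an edge of length 0.*

*Proof.* Two adjacent edges shorter than $r$ give $d_3(v)<r$ at their common end $v$. Conversely, if $d_3(v)<r$, then $v$ is connected to two other vertices through edges shorter than $r$. So (1) is equivalent to $d_3(v)\ge r$ for all $v$. Condition (2) implies $d_3(v^*)\le r$, which proves sufficiency.

If $v^*$ is optimal, take $r=d_3(v^*)$, and let $e,e'$ be the first two edges of a shortest path tree grown from $v^*$. If they are not both incident with $v^*$, their total length is $r$. By (1), one of them has length $r$, so the other has length 0. □

**Theorem 4.4.** *If (T3) holds, the inverse problem reduces to $O(|E|^3)$ weighted matching problems.*

*Proof.* Enumerate $e$, $e'$ and, where applicable, the edge of length 0. First fix $r$. The bounds and condition (2) confine the length of each edge $h$ to an interval $I_h$. Let $\kappa_h$ and $\kappa'_h$ be the least costs of moving its length into $I_h$ and into $I_h\cap[r,\infty)$, respectively. These may be infinite. We must find a matching $Q$ that minimizes
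$$\sum_{h\in Q}\kappa_h+\sum_{h\notin Q}\kappa'_h.$$
After replacing infinite costs by a large number, this is a weighted matching problem, which is polynomially solvable [6].

Now fix $Q$ and let $r$ vary. The values of $r$ with finite cost form a closed interval, which is bounded because $Q$ cannot contain both $e$ and $e'$. On this interval the cost is continuous and piecewise linear. The endpoints and breakpoints belong to $\{0\}\cup\{\ell_h-\bar q_h,\ \ell_h,\ \ell_h+\bar p_h:h\in E\}$. So it suffices to try these $O(|E|)$ values of $r$. □

## 5. The classification

### 5.1. Unweighted networks

For a set $\Lambda$ of multiplier vectors, let $Inv(\Lambda)$ be the inverse problem whose input includes a vector from $\Lambda$, padded with zeros to the size of the network.

**Theorem 5.1 (Dichotomy).**

1. *For a single vector $\lambda$, the problem $Inv(\{\lambda\})$ is polynomially solvable if $\lambda$ is tame, and strongly NP-hard if $\lambda$ is wild.*
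2. *Let $\Lambda$ be recursively enumerable, and assume FPT ≠ W[1]. Then $Inv(\Lambda)$ is polynomially solvable if and only if all vectors in $\Lambda$ are tame and their depths are bounded.*
3. *If, in addition, all vectors in $\Lambda$ are nonincreasing, then $Inv(\Lambda)$ is polynomially solvable on trees if and only if their depths are bounded.*

*Proof.* Theorems 4.2 and 4.4 give the algorithms. Theorem 3.3 gives the hardness for a wild vector, and FPT ≠ W[1] implies P ≠ NP.

It remains to consider tame vectors of unbounded depth. Given an instance of Exact Cover with $s\ge2$, enumerate $\Lambda$ until a vector of depth at least $s+2$ appears. This takes a time that depends only on $s$. The vector satisfies (T1), so Theorem 3.5 applies. A polynomial algorithm for $Inv(\Lambda)$, even on trees, would thus make Exact Cover fixed-parameter tractable. □

Part (3) relies on the padding, since the trees in Theorem 3.5 have more than $2k$ vertices. It says nothing about trees with $M=k$, as in the 1-median problem. On general networks we can dispense with padding and prescribe one vector for each number of vertices.

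**Theorem 5.2.** *Suppose that networks with $M$ vertices use a vector $\lambda^M$ of depth $k_M$, which is computable in time polynomial in $M$.*

1. *If all $\lambda^M$ are tame and $k_M$ is bounded, the inverse problem is polynomially solvable.*
2. *If there is $\varepsilon>0$ such that, for each large $M$, either $\lambda^M$ is wild or $k_M\ge M^\varepsilon$, the problem is NP-hard.*
3. *If $k_M$ is nondecreasing and unbounded, the problem is not polynomially solvable unless FPT = W[1].*

*Proof.* Part (1) follows from Section 4. Given an instance of a problem in NP, compute equivalent instances of Vertex Cover, Max-Cut, 3-Dimensional Matching and Set Cover. Let $N$ be a polynomial bound on their sizes and on the number $g+1$ in Theorem 3.4, and let $M\ge324N^2$. If $k_M\ge81N$, then Theorem 3.4 applies. If $k_M<81N$ and $\lambda^M$ is wild, then Theorem 3.3 applies.

For (2), choose a sufficiently large $M$, polynomial in $N$, that also satisfies $M^\varepsilon\ge81N$. Then one of these two cases occurs.

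For (3), start from Exact Cover with $s\ge2$, and choose the least $M\ge324N^2+sn$ with $k_M\ge s+2$. It is bounded by a polynomial plus a computable function of $s$. If neither case occurs, then $\lambda^M$ satisfies (T1) and $M\ge2k_M+sn$, so Theorem 3.5 applies. □

In the *vertex version* of the problem, $v^*$ is compared only with the other vertices.

**Corollary 5.3.** *For a fixed vector, the vertex version is polynomially solvable if $\lambda_2\ge\cdots\ge\lambda_k$, or if $k=3$ and $\lambda_2=0$. Otherwise it is strongly NP-hard.*

*Proof.* The values at the vertices do not depend on $\lambda_1$. For $k\ge2$, replace $\lambda_1$ by $\sum_{i\ge2}\lambda_i$, and apply Lemma 2.2 and Theorem 5.1. □

### 5.2. Networks with vertex weights

Now let the input include positive vertex weights $w_v$, and let $d_i(\rho)$ be the $i$-th smallest of the numbers $w_vd(\rho,v)$.

**Theorem 5.4.** *For a fixed vector of depth $k$, the inverse problem with positive vertex weights is polynomially solvable if $k\le2$, and NP-hard if $k\ge3$.*

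*Proof.* The case $k=1$ is trivial. Let $k=2$. For vertices $u,v$, put
$$\gamma_{uv}=\min\left\{\lambda_2w_u,\ \lambda_2w_v,\ \frac{\sigma w_uw_v}{w_u+w_v}\right\}.$$
This is the least value of $\lambda_1\min\{w_ut,w_v(1-t)\}+\lambda_2\max\{w_ut,w_v(1-t)\}$ for $t\in[0,1]$. Let $g$ be the minimum, over all edges $(u,v)$, of $\gamma_{uv}$ times the modified length of $(u,v)$. Then $\min f_\lambda\le g$.

Conversely, if $u$ and $v$ attain $d_1(\rho)$ and $d_2(\rho)$, then $f_\lambda(\rho)\ge\gamma_{uv}d(u,v)$. This is at least $g$ if a shortest path from $u$ to $v$ is a single edge. Otherwise let $(u,u')$ and $(v',v)$ be its first and last edges. Then
$$d(u,v)\ge g/\gamma_{uu'}+g/\gamma_{v'v}\ge g/\gamma_{uv}.$$
Hence $\min f_\lambda=g$.

So $v^*$ is optimal if and only if $\lambda_2w_ud(v^*,u)\le g$ for some $u\ne v^*$. If $g>0$, all edges have positive length, and the last edge of a shortest path to $u$ already has length at least $g/(\lambda_2w_u)$. The path is then a single edge. If $g=0$, its first edge has length 0. In either case we may require the inequality for the length of a single edge at $v^*$. This gives one linear program for each such edge.

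Let $k\ge3$, and consider a Partition instance $a_1,\ldots,a_n$ with sum $2B$. We use the device from the proof of [15, Theorem 3.1] that the first half of each modification has no effect. Take vertices $v^*=v_0,v_1,\ldots,v_n$. Join $v_{i-1}$ to $v_i$ by a fixed edge of length $2+a_i$ and by a path with two edges. One edge of this path is fixed with length 1. The other has length $1+2a_i$ and may be decreased by $q_i\le2a_i$ at unit cost. With $D_0=2n+B$, we have
$$D:=d(v^*,v_n)=D_0+B-\sum_i\max\{q_i-a_i,0\}.$$
Note that $\max\{q_i-a_i,0\}\le q_i/2$, with equality only for $q_i\in\{0,2a_i\}$. Within the budget $2B$ we therefore have $D_0\le D\le2D_0$, and $D=D_0$ can be achieved exactly when Partition has a solution. It remains to make $v^*$ optimal exactly when $D=D_0$.

Suppose first that $\lambda_k<\sigma$. Join a new vertex $u$ to $v_n$ by a fixed edge of length $D_0$. Attach $k-2$ leaves to each of $v^*$ and $u$ by fixed edges of length 0. Give $v_n$ weight 1, and give all other vertices weight $W=\max\{4D_0,\sigma/(\sigma-\lambda_k)\}$. Then $f_\lambda(v^*)=\lambda_kD$ and $f_\lambda(u)=\lambda_kD_0$, so $D=D_0$ is necessary.

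Assume $D=D_0$, and let $\rho$ be at distance $t$ from $\{v^*,u\}$. If $t\ge1/2$, then at most one vertex is at distance less than $1/2$ from $\rho$, so $d_3(\rho)\ge W/2\ge D_0$. If $t<1/2$, then $k-1$ weighted distances equal $Wt$, that of $v_n$ is at least $D_0-t$, and the others are at least $W/2$. There are three possibilities.

- If $Wt\le D_0-t$, then $f_\lambda(\rho)\ge(\sigma-\lambda_k)Wt+\lambda_k(D_0-t)$.
- If $D_0-t<Wt<D_0$, then $f_\lambda(\rho)\ge\sigma(D_0-t)\ge\sigma D_0(1-1/W)$.
- If $Wt\ge D_0$, then $d_k(\rho)\ge D_0$.

In every case $f_\lambda(\rho)\ge\lambda_kD_0$, so $v^*$ is optimal.

Finally, suppose that $\lambda_k=\sigma$. If $k\ge4$, then $\lambda$ is wild and Theorem 3.3 applies. If $k=3$, join a new vertex $u$ to $v^*$ by a fixed edge of length $D_0$. Give $u$ and $v_n$ weight 1, and give all other vertices weight $4D_0$. Then $d_3(v^*)=D$, and every point satisfies
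$$d_3(\rho)\ge\min\bigl\{2D_0,\ \max\{d(\rho,u),d(\rho,v_n)\}\bigr\}\ge D_0.$$
So $v^*$ is optimal if $D=D_0$. If $D>D_0$, a small step towards $v_n$ decreases $d_3$, so $v^*$ is not optimal. □

## 6. Conclusions

We have classified the inverse ordered 1-median problem with variable edge lengths according to its multipliers. On unweighted networks, a fixed vector leads to linear programming when its balanced vector is nonincreasing from the second entry on. It leads to weighted matching in the case (T3), and to a strongly NP-hard problem in all other cases. Unless FPT = W[1], recursively enumerable families of padded vectors with unbounded depth are intractable, and for nonincreasing multipliers this holds already on trees. With positive vertex weights, only depth at most 2 remains tractable unless P = NP.

The networks in Theorems 3.3 and 3.4 contain cycles, and the reductions use modification bounds. It remains open which wild vectors become tractable on trees or on cycles, and how the classification changes when the bounds are removed.
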